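\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\enc}{\mathsf{sk}}
\newcommand{\dec}{\mathsf{desk}}
\newcommand{\bs}{b_{\mathrm{sketch}}}
\allowdisplaybreaks

\title{Sketched Local Gradient Descent: \\ One Inequality for the Convex and Strongly-convex Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching lets the clients of a federated system exchange short random projections in place of full model updates. Song, Wang, Yu and Zhang proved that gradient descent with $K$ local steps still converges under this compression, for smooth convex and strongly convex losses with arbitrary heterogeneity. We give a short, self-contained proof of both cases. It has one lemma about the algorithm, in which a single scalar controls both the movement of the clients and the variance of the sketch. The proof tracks no consensus error, solves no recursion for the client drift, and needs no separate analysis for strong convexity. It allows a larger step size than the original theorem, and every term of its bounds is at most the corresponding original term.
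\end{abstract}

\section{Introduction}

In federated learning, many clients train one model while their data stay on their own devices~\cite{mmr17}. Bandwidth is often the scarce resource. A client can save it by taking several gradient steps between messages, and by compressing each message.

Song, Wang, Yu and Zhang~\cite{swyz23} combine the two in their sketch-and-de-sketch algorithm. Their main theorem is its convergence guarantee, which has a strongly convex case and a convex case (Theorems~5.1 and~5.3 there, stated formally as the ``Main Result'' Theorems~F.9 and~F.7). The proof builds on~\cite{kmr19} and uses five lemmas. It follows the average of the local models one step at a time, bounds the error of each step by the variance of the local models, and bounds that variance in terms of itself and the objective gap. This raises the following question:
\begin{center}
{\it Can the full theorem be proved without a recursion for how far the clients drift apart?}
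\end{center}

We show that it can. Let $q^2$ be the mean of $\|\nabla f_c(u)-\nabla f_c(w^*)\|_2^2$ over all clients $c$ and all their local iterates $u$ in one round, where $w^*$ is a global minimizer. The triangle inequality bounds every displacement in the round in terms of $q$ and the heterogeneity at $w^*$. The variance of the sketch is at most a multiple of the square of one such displacement. Meanwhile, smoothness and convexity give a gain proportional to $q^2$, \emph{in addition to} the usual gain proportional to the objective gap. The first gain pays for all the errors that involve $q$, and the second is left whole.

Paying for errors with this extra gain is an idea from the analysis of shuffling methods~\cite{mkr20,ntp21}. We observe that the same gain pays for a sketch shared by all clients. It also pays for moving the point at which the objective is evaluated to any average of the local models, which the convex case of the theorem requires.

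\medskip
\noindent{\bf Our contributions:}
\begin{itemize}
\item We prove one inequality for a full communication round (Lemma~\ref{lem:round}), starting from the definitions of convexity and smoothness. Summing it gives the convex case, and iterating it gives the strongly convex case.
\item We recover both cases at full strength, for every $K$ and every step size allowed in~\cite{swyz23}, with sharper bounds (Table~\ref{tab:compare}). The communication bounds follow.
\end{itemize}

\paragraph{Roadmap.} Section~\ref{sec:related} reviews earlier proofs and fixes notation. Sections~\ref{sec:setup} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:conv} states the results and compares the proofs, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:opt} and~\ref{app:main} contain the complete proof.

\section{Related Work}\label{sec:related}

\paragraph{Local Gradient Methods.} Khaled, Mishchenko and Richt\'arik~\cite{kmr19} analyze local gradient descent with heterogeneity measured only at the optimum, by the step-by-step argument described above. Karimireddy et al.~\cite{kkm20} treat a whole round as one step, as we do. They pair a progress lemma with a separate drift lemma, and charge the drift to the objective gap. Sadiev et al.~\cite{smg22} use drift bounds of this kind for local methods with compressed updates.

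\paragraph{Shuffling Methods.} The arguments closest to ours are those of Mishchenko, Khaled and Richt\'arik~\cite[Theorems~2 and~3]{mkr20} and Nguyen et al.~\cite[Lemma~7]{ntp21}. They absorb the movement within an epoch into Bregman divergences or gradient differences relative to the optimum, and derive the convex and strongly convex rates from one inequality per epoch. We take this plan from them. Their setting has one sequential pass over the data, with no parallel local models and no sketch. Fact~\ref{fact:three} below is also known. Dai and Yan~\cite[Lemma~3]{dy26} state it in the same form, and keep its gradient term to analyze FedDyn and SCAFFOLD.

Another short argument of~\cite{mkr20} compares the iterates with shifted copies of the optimum. It has been carried over to federated learning~\cite{mkr21} and to compressed iterates~\cite{mr22}. It obtains its contraction from strong convexity, and does not by itself give the convex case considered here.

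\paragraph{Sketching.} FetchSGD~\cite{rpu20} compresses gradients with a count sketch and decodes them nonlinearly. The linear decoder of~\cite{swyz23} rests on the coordinate-wise embedding property of~\cite{sy21}. Shrivastava et al.~\cite{sil24} remove the dependence on the ambient dimension under additional conditions on the Hessian of the loss. We keep the assumptions of~\cite{swyz23}.

\paragraph{Notations.} We write $[N]=\{1,\ldots,N\}$, $\|\cdot\|_2$ for the Euclidean norm and $\ip{\cdot}{\cdot}$ for its inner product. A sum $\sum_c$ runs over $c\in[N]$. A sum $\sum_{c,k}$ runs over $c\in[N]$ and $k\in\{0,\ldots,K-1\}$.

\section{Problem Setup}\label{sec:setup}

Client $c\in[N]$ holds a differentiable loss $f_c:\R^d\to\R$, and the clients jointly minimize $f:=\frac1N\sum_c f_c$.

\begin{assumption}\label{ass:f}
The function $f$ has a minimizer $w^*$. There are constants $L>0$ and $\mu\in[0,L]$ such that, for all $c\in[N]$ and $x,y\in\R^d$,
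\begin{align*}
\frac{\mu}{2}\|y-x\|_2^2\le f_c(y)-f_c(x)-\ip{\nabla f_c(x)}{y-x}\le\frac L2\|y-x\|_2^2 .
\end{align*}
\end{assumption}

The convex case is $\mu=0$. The losses need not resemble each other. Their heterogeneity enters the bounds only through
\begin{align*}
\sigma^2:=\frac1N\sum_c\|\nabla f_c(w^*)\|_2^2 .
\end{align*}

\section{The Algorithm}\label{sec:alg}

We recall Algorithm~1 of~\cite{swyz23}, with global step size $1$ as in their theorem, and with local step size $\eta>0$. It uses random linear maps $\enc_t:\R^d\to\R^{\bs}$ and $\dec_t:\R^{\bs}\to\R^d$ that all clients share. Write $S_t:=\dec_t\circ\enc_t$.

The model starts at $w^1=w^0$, which may be random. In round $t\ge1$, client $c$ computes
\begin{align}\label{eq:local}
u_c^{t,0}=w^t,\qquad u_c^{t,k+1}=u_c^{t,k}-\eta\nabla f_c(u_c^{t,k})\quad(0\le k<K),
\end{align}
and uploads $\enc_{t+1}(u_c^{t,K}-w^t)$. The server broadcasts the mean of these messages, and every client de-sketches it and adds it to $w^t$. By linearity,
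\begin{align}\label{eq:global}
w^{t+1}=w^t+S_{t+1}(\ov u^{t,K}-w^t),\qquad\text{where }\ \ov u^{t,k}:=\frac1N\sum_c u_c^{t,k}.
\end{align}

The theorem of~\cite{swyz23} has the following hypothesis on the sketches.

\begin{assumption}\label{ass:sketch}
The maps $S_t$ are independent of each other and of $w^0$. There is $\alpha\ge0$ such that, for every $t$ and every fixed $h\in\R^d$,
\begin{align*}
\E[S_th]=h,\qquad\E[\|S_th\|_2^2]\le(1+\alpha)\|h\|_2^2 .
\end{align*}
\end{assumption}

The standard examples are $S_t=R_t^\top R_t$ for a Gaussian, SRHT, AMS or count-sketch matrix $R_t\in\R^{\bs\times d}$. These have $\alpha\le 3d/\bs$~\cite[Theorem~4.2]{swyz23}.

\section{Convergence Analysis and Communication Complexity}\label{sec:conv}

Throughout, $K,T\ge1$ are arbitrary integers and $D_0:=\E[\|w^0-w^*\|_2^2]$. We take $D_0<\infty$, since the bounds are trivial otherwise. We begin with the strongly convex case.

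\begin{theorem}[Strongly-convex case]\label{thm:strong}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:sketch} hold with $\mu>0$, and $\eta\le\frac{1}{5(1+\alpha)LK}$. Then
\begin{align*}
\E[f(w^{T+1})-f(w^*)]\le\frac L2D_0\,e^{-\mu\eta KT}+\frac{\eta^2L^2K^2\sigma^2}{\mu}.
\end{align*}
\end{theorem}

In the convex case, the guarantee is for an average of the iterates.

\begin{theorem}[Convex case]\label{thm:convex}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:sketch} hold, and $\eta\le\frac{1}{5(1+\alpha)LK}$. Then $\ov w^T:=\frac1{KT}\sum_{t=1}^T\sum_{k=0}^{K-1}\ov u^{t,k}$ satisfies
\begin{align*}
\E[f(\ov w^T)-f(w^*)]\le\frac{D_0}{2\eta KT}+\eta^2LK^2\sigma^2 .
\end{align*}
The same bound holds for $\wt w^T:=\frac1T\sum_{t=1}^Tw^t$, which is available to all clients.
\end{theorem}

As Table~\ref{tab:compare} shows, these statements imply the original ones term by term.

\begin{table}[!ht]
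\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
 & {\bf \cite{swyz23}, Theorems F.9 and F.7} & {\bf This paper}\\ \hline
Largest step size $\eta$ & $\frac1{8(1+\alpha)LK}$ & $\frac1{5(1+\alpha)LK}$\\ \hline
Strongly convex, $w^{T+1}$ & $\frac L2D_0e^{-\mu\eta T}+\frac{4\eta^2L^2K^3\sigma^2}{\mu}$ & $\frac L2D_0e^{-\mu\eta KT}+\frac{\eta^2L^2K^2\sigma^2}{\mu}$\\ \hline
Convex, $\ov w^T$ & $\frac{4D_0}{\eta KT}+32\eta^2LK^2\sigma^2$ & $\frac{D_0}{2\eta KT}+\eta^2LK^2\sigma^2$\\ \hline
\end{tabular}
\caption{Bounds on the expected objective gap. A contraction $1-\mu\eta K/2$ per round with a floor of order $K^2$ also follows from the separate analysis of the private algorithm in~\cite{swyz23}, for $\eta\le1/(16(1+\alpha)LK)$.}
\label{tab:compare}
\end{table}

Choosing $\eta$ and $T$ gives the communication bounds of~\cite[Corollaries~5.2 and~5.4]{swyz23}, here for every $K$. We may assume $\epsilon\le LD_0/2$, because otherwise $w^0$ already has expected gap at most $\epsilon$.

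\begin{corollary}[Communication cost]\label{cor:comm}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:sketch} hold with $\bs=O(1)$ and $\alpha=O(d)$, and let $0<\epsilon\le LD_0/2$. For suitable $\eta$ and $T$, the point $\wt w^T$ has expected gap at most $\epsilon$ after
\begin{align*}
O\big(D_0N\max\{Ld/\epsilon,\ \sigma\sqrt L/\epsilon^{3/2}\}\big)
\end{align*}
real numbers have been communicated. If $\mu>0$, the same holds for $w^{T+1}$ with
\begin{align*}
O\big((LN/\mu)\max\{d,\ \sigma/\sqrt{\mu\epsilon}\}\log(LD_0/\epsilon)\big).
\end{align*}
\end{corollary}

\begin{remark}[What the proof no longer needs]
The proof in~\cite{swyz23} charges its errors to the objective gap, as do those in~\cite{kmr19,kkm20}. Charging them to $q^2$ removes three of its parts.
\begin{itemize}
\item {\bf The drift recursion.} To compare a local gradient with the objective gap, one must move it to a point common to all clients. This costs a drift term, so the drift appears on both sides of its own bound (Lemma~F.5 there). We leave each gradient where it was evaluated. The drift and the size of the update (Lemma~F.3 there) are then both bounded by the triangle inequality.
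\item {\bf The recursion over local steps.} We expand one square per round. No update rule is needed that treats local steps and synchronization steps together (Lemmas~F.2 and~F.6 there).
\item {\bf The second analysis.} Lemma~\ref{lem:round} does not involve $\mu$. Strong convexity enters afterwards, only through $f(x)-f(w^*)\ge\frac\mu2\|x-w^*\|_2^2$. So Theorem~\ref{thm:strong} also holds when the $f_c$ are just convex and $L$-smooth and $f$ satisfies this inequality.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both cases of the convergence theorem for sketched local gradient descent follow from one inequality per round. In that inequality, $\eta$ and $K$ appear only through their product, and the sketch only restricts how large the product may be. The non-convex, privacy and attack results of~\cite{swyz23} are separate statements, which we have not revisited.

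\appendix
\section*{Appendix}

\paragraph{Roadmap.} Appendix~\ref{app:opt} proves a standard inequality for smooth convex functions. Appendix~\ref{app:main} proves the inequality for one round and deduces the results of Section~\ref{sec:conv}. Neither relies on a cited result.

\section{Optimization Background}\label{app:opt}

\begin{fact}\label{fact:three}
Under Assumption~\ref{ass:f}, for all $c\in[N]$ and $u,x\in\R^d$,
\begin{align*}
\ip{\nabla f_c(u)}{x-w^*}\ge f_c(x)-f_c(w^*)+\frac1{2L}\|\nabla f_c(u)-\nabla f_c(w^*)\|_2^2-\frac L2\|x-u\|_2^2 .
\end{align*}
\end{fact}

\begin{proof}
Let $\delta:=\nabla f_c(u)-\nabla f_c(w^*)$ and $z:=w^*+\delta/L$. Then
\begin{align*}
f_c(x)-\frac L2\|x-u\|_2^2
\le&~f_c(u)+\ip{\nabla f_c(u)}{x-u}\\
\le&~f_c(z)+\ip{\nabla f_c(u)}{x-z}\\
\le&~f_c(w^*)+\ip{\nabla f_c(w^*)}{z-w^*}+\frac L2\|z-w^*\|_2^2+\ip{\nabla f_c(u)}{x-z}\\
=&~f_c(w^*)+\ip{\nabla f_c(u)}{x-w^*}-\frac1{2L}\|\delta\|_2^2 ,
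\end{align*}
where the first and third steps use smoothness, the second uses convexity, and the last substitutes $z-w^*=\delta/L$.
\end{proof}

\section{\texorpdfstring{$K$}{K}-step Convex and Strongly-convex Analysis}\label{app:main}

\subsection{Preliminary}

Write $\gamma:=\eta K$ and $r_t:=\E[\|w^t-w^*\|_2^2]$. Then $r_1=D_0$, and the step size condition reads $(1+\alpha)L\gamma\le1/5$. Since $\frac1N\sum_c\nabla f_c(w^*)=\nabla f(w^*)=0$, averaging Assumption~\ref{ass:f} over $c$ gives
\begin{align}\label{eq:growth}
\frac\mu2\|x-w^*\|_2^2\le f(x)-f(w^*)\le\frac L2\|x-w^*\|_2^2\qquad\text{for all }x\in\R^d .
\end{align}

\subsection{Bounding the Progress of One Round}

\begin{lemma}\label{lem:round}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:sketch} hold and $(1+\alpha)L\gamma\le1/5$. Then for every $t\ge1$ and every $j\in\{0,\ldots,K\}$,
\begin{align*}
r_{t+1}+2\gamma\,\E[f(\ov u^{t,j})-f(w^*)]\le r_t+2L\gamma^3\sigma^2 .
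\end{align*}
\end{lemma}

\begin{proof}
Condition on $w^t=w$ and drop the index $t$ from the local iterates. They are now fixed, and $S_{t+1}$ is independent of $w^t$. Put $x:=\ov u^{j}$ and
\begin{align*}
\delta_c^k:=\nabla f_c(u_c^k)-\nabla f_c(w^*),\qquad
q_c:=\frac1K\sum_{k=0}^{K-1}\|\delta_c^k\|_2,\qquad
q:=\Big(\frac1{NK}\sum_{c,k}\|\delta_c^k\|_2^2\Big)^{1/2}.
\end{align*}
By Cauchy--Schwarz, $(\frac1N\sum_cq_c)^2\le\frac1N\sum_cq_c^2\le q^2$.

\medskip
\noindent{\bf Displacements.} For $0\le k\le K$, Eq.~\eqref{eq:local} gives
\begin{align*}
w-u_c^k=k\eta\nabla f_c(w^*)+\eta\sum_{i=0}^{k-1}\delta_c^i .
\end{align*}
The first term on the right averages to zero over $c$, and the second has norm at most $\gamma q_c$. So the triangle inequality gives
\begin{align}\label{eq:move}
\|w-\ov u^k\|_2\le\gamma q,\qquad\text{and hence}\qquad
\|x-u_c^k\|_2\le\gamma\big(q+q_c+\|\nabla f_c(w^*)\|_2\big).
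\end{align}
The square of the last bound is at most $\gamma^2(4q^2+4q_c^2+2\|\nabla f_c(w^*)\|_2^2)$, whose mean over $c$ is at most $\gamma^2(8q^2+2\sigma^2)$.

\medskip
\noindent{\bf Progress.} Let $\Delta:=w-\ov u^K=\frac{\gamma}{NK}\sum_{c,k}\nabla f_c(u_c^k)$, so that $w^{t+1}=w-S_{t+1}\Delta$ by Eq.~\eqref{eq:global}. Then
\begin{align*}
&~\E[\|w^{t+1}-w^*\|_2^2\mid w^t=w]-\|w-w^*\|_2^2\\
\le&~-2\ip{\Delta}{w-w^*}+(1+\alpha)\|\Delta\|_2^2\\
\le&~-2\ip{\Delta}{x-w^*}+(3+\alpha)\gamma^2q^2\\
\le&~-2\gamma(f(x)-f(w^*))-\frac\gamma Lq^2+L\gamma^3(8q^2+2\sigma^2)+(3+\alpha)\gamma^2q^2\\
\le&~-2\gamma(f(x)-f(w^*))+2L\gamma^3\sigma^2 .
\end{align*}
The first step expands the square and uses Assumption~\ref{ass:sketch}. The second uses $\|\Delta\|_2\le\gamma q$ and $\|w-x\|_2\le\gamma q$ from Eq.~\eqref{eq:move}. The third averages Fact~\ref{fact:three} at $u=u_c^k$ over $(c,k)$, and inserts the bound above on the mean of $\|x-u_c^k\|_2^2$. The last holds because
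\begin{align*}
8(L\gamma)^2+(3+\alpha)L\gamma\le\frac8{25}+\frac35<1 .
\end{align*}
Rearranging so that all terms are nonnegative and taking the expectation over $w^t$ proves the lemma.
\end{proof}

In particular, every $r_t$ is finite.

\subsection{Main Result: Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix $j$, sum Lemma~\ref{lem:round} over $t=1,\ldots,T$, and divide by $2\gamma T$. Since $r_{T+1}\ge0$,
\begin{align*}
\frac1T\sum_{t=1}^T\E[f(\ov u^{t,j})-f(w^*)]\le\frac{D_0}{2\gamma T}+L\gamma^2\sigma^2 .
\end{align*}
Averaging over $j=0,\ldots,K-1$ and applying Jensen's inequality gives the bound for $\ov w^T$. Taking only $j=0$, where $\ov u^{t,0}=w^t$, gives it for $\wt w^T$.
\end{proof}

\subsection{Main Result: Strongly-convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Lemma~\ref{lem:round} with $j=0$ and the lower bound in Eq.~\eqref{eq:growth} give
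\begin{align*}
r_{t+1}\le(1-\mu\gamma)r_t+2L\gamma^3\sigma^2 .
\end{align*}
Since $0<\mu\gamma\le1/5$, iterating gives $r_{T+1}\le e^{-\mu\gamma T}D_0+2L\gamma^2\sigma^2/\mu$. By the upper bound in Eq.~\eqref{eq:growth}, the expected gap at $w^{T+1}$ is at most $\frac L2r_{T+1}$.
\end{proof}

\subsection{Communication Cost}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
Each round communicates $2N\bs=O(N)$ numbers. In Theorem~\ref{thm:convex}, take
\begin{align*}
\frac1\gamma=\max\Big\{5(1+\alpha)L,\ \sigma\sqrt{2L/\epsilon}\Big\},\qquad T=\Big\lceil\frac{D_0}{\gamma\epsilon}\Big\rceil .
\end{align*}
In Theorem~\ref{thm:strong}, take
\begin{align*}
\frac1\gamma=\max\Big\{5(1+\alpha)L,\ L\sigma\sqrt{2/(\mu\epsilon)}\Big\},\qquad T=\Big\lceil\frac{\log(LD_0/\epsilon)}{\mu\gamma}\Big\rceil .
\end{align*}
In both cases, each of the two error terms is at most $\epsilon/2$. Since $\epsilon\le LD_0/2$, the quantities inside the ceilings exceed $1$, so rounding costs at most a factor of $2$. With $\alpha=O(d)$, the total $O(NT)$ is the claimed bound.
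\end{proof}

\end{document}
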